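# ON THE NUMBER OF MULTIPLIERS IN THE SUBDIFFERENTIAL CRITERION OF DC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huerga, Jiménez and Novo characterized the approximate Henig proper solutions of a DC vector problem by a subdifferential inclusion in which the multiplier runs over a whole base $\Lambda$ of the polar cone. We determine how far $\Lambda$ can be reduced for $m\ge2$ objectives and $L$-Lipschitz DC decompositions, when the control function may be replaced by a $tL$-Lipschitz one depending on the tested point. A closed set $M\subset\Lambda$ suffices for all problems if and only if $W+M=W+\Lambda$ for some nonempty compact convex set $W\subset(t-1)\Lambda$. One explicit problem defeats every other $M$. For $t>1$, it follows that at least $(t/(t-1))^{m-1}$ multipliers are needed. For simplicial cones, this bound is attained up to the factor $3m^2\log(2+m^2/(t-1))$, and the $m$ extreme multipliers suffice exactly when $t\ge m$. For these cones we also treat feasible sets in a unit ball, with $L=1$, fixed $t$ and a small fixed tolerance. In that setting, polynomially many multipliers suffice if and only if the dual of the decision space has nontrivial type.

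**Keywords.** Approximate proper efficiency; Control function; DC mapping; Homothetic covering; Linear scalarization.

## 1. INTRODUCTION

Global minimality for a difference of convex (DC) functions can be decided by comparing the approximate subdifferentials of its two convex parts. This is a theorem of Hiriart-Urruty [1]. For vector mappings, the role of the subtracted part is played by a scalar control function, a notion developed by Veselý and Zajíček [2, 3].

Huerga, Jiménez and Novo [4] brought these two ideas together. Let $E_\rho$ be a Henig dilation of the ordering cone, and suppose that $F+\varphi q$ is $E_\rho$-convex for a continuous convex function $\varphi$ and a fixed positive vector $q$. By [4, Theorem 4.1], a point $x_0$ is a Henig proper solution with error $\varepsilon$ on a closed convex set $S$ if and only if

$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\mu\in\Lambda}\partial_{\gamma+\varepsilon}(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0,\tag{1.1}$$

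where $\Lambda=\{\mu\in E_\rho^+:\mu(q)=1\}$. Correa, López and Pérez-Aros [5] obtained inclusions of a similar form for scalar problems with DC cone constraints.

A single multiplier is enough in (1.1) for a scalar problem, and also for a convex problem with $\varphi=0$. In general, the multiplier changes with the subgradient on the left. We ask how much of $\Lambda$ is really needed. We know of no earlier bounds for this question.

A meaningful lower bound must allow for a change of control function, because that function is not unique. The Lipschitz constant is a natural price for such a change: it is the supremum of the norms of the subgradients that have to be tested. We therefore allow the Lipschitz bound of the decomposition to be multiplied by $t\ge1$. For $m\ge2$ objectives, we obtain the following worst-case results.

* A closed set $M\subset\Lambda$ can replace $\Lambda$ if and only if $W+M=W+\Lambda$ for a nonempty compact convex set $W\subset(t-1)\Lambda$ (Corollary 3.1).
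* For $t=1$, no proper closed subset of $\Lambda$ suffices. For $t=m$, the extreme points of $\Lambda$ suffice, and the value $m$ is optimal for simplicial cones (Proposition 4.1).
* For $t>1$, at least $(t/(t-1))^{m-1}$ multipliers are needed. For simplicial cones and fixed $t$, this is sharp up to a factor polynomial in $m$ (Theorem 4.1).
* For simplicial cones, an exponential lower bound survives on a unit ball, with a small fixed tolerance, exactly when the dual of the decision space has no nontrivial type (Theorem 4.2).

Several ideas from other areas are related to ours. The special choice $W=(t-1)\Lambda$ leads to Schneider's index of nonconvexity [6]. Convex sets with a similar invariance property occur in the theory of error diffusion [7]. Our upper bound requires an economical covering of a simplex by smaller homothets. For $t=2$, the lattice covering (see [8]) uses $\binom{2m-2}{m-1}$ homothets, and the general bound of Rogers and Zong [9] is larger. We use $O(2^m m^2\log m)$ of them. The exponent is suggested by the one-sided rate-distortion function of the exponential distribution, studied by Verdú [10]. The polynomial bound in Theorem 4.2 is an application of Maurey's sampling method [11].

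Section 2 fixes the setting. Section 3 identifies the sufficient sets of multipliers, and Section 4 estimates their size. Section 5 contains the conclusions.

## 2. PRELIMINARIES

Throughout, $X$ is a real normed space with closed unit ball $\mathbb B_X$, and $Y=\mathbb R^m$ with $m\ge2$. We fix a solid, pointed, closed convex cone $K\subset Y$ and a vector $q\in\operatorname{int}K$. With $K^+$ the positive polar cone, the set

$$\Lambda:=\{\mu\in K^+:\mu(q)=1\}$$

is compact, convex and of dimension $m-1$. We write $\sigma_C$ for the support function of $C\subset Y^*$, and $\sigma:=\sigma_\Lambda$. Thus $y\in-\operatorname{int}K$ if and only if $\sigma(y)<0$.

The indicator function of $S$ is $I_S$. For a function $h$ that is finite at $x_0$, we put

$$\partial_\gamma h(x_0):=\{x^*\in X^*:h(x)\ge h(x_0)-\gamma+x^*(x-x_0),\ \forall x\in X\}.$$

Affine functions are understood to be continuous. We use the sandwich theorem and the sum rules for continuous convex functions as found in [12].

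**Definition 2.1.** Let $F:X\to Y$ be continuous, let $S\subset X$ be closed and convex, and let $x_0\in S$.

(a) A continuous convex function $\varphi:X\to\mathbb R$ is a *$q$-control function* of $F$ if $\mu\circ F+\varphi$ is convex for all $\mu\in\Lambda$ (see [4, Definition 3.2]).

(b) If moreover $\varphi$ and all the functions $\mu\circ F+\varphi$, $\mu\in\Lambda$, are $L$-Lipschitz, we call $(F,\varphi)$ an *$L$-Lipschitz decomposition*.

(c) For $\varepsilon\ge0$, the point $x_0$ is an *$\varepsilon$-solution* if $\sigma(F(x)-F(x_0))\ge-\varepsilon$ for all $x\in S$.

**Remark 2.1.** (i) Condition (c) says that $F(S)-F(x_0)+\varepsilon q$ does not meet $-\operatorname{int}K$. For $K=E_\rho$, the $\varepsilon$-solutions are therefore the approximate Henig proper solutions $\operatorname{He}(F,S,q+E_\rho,\varepsilon)$, by [4, Remark 4.1(v)].

(ii) The cone $K$ is *simplicial* if $\Lambda$ is a simplex. In that case we denote the vertices of $\Lambda$ by $\nu^1,\dots,\nu^m$ and use them as a basis of $Y^*$. This identifies $\Lambda$ with

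$$\Delta:=\Big\{a\in\mathbb R^m_+:\sum_i a_i=1\Big\}.$$

The dual basis $e_1,\dots,e_m$ generates $K$, and its sum is $q$.

(iii) The dilated Pareto cones of [4, Corollary 4.1], built from the standard base of $\mathbb R^m_+$ and the maximum norm, are simplicial. Indeed, their polar cones are $\{\mu:\min_i\mu_i\ge\rho\|\mu\|_1\}$ with $0<\rho<1/m$. For $q=(1,\dots,1)$, this gives $\Lambda=\{\mu:\sum_i\mu_i=1,\ \mu_i\ge\rho\}$.

For $M\subset\Lambda$ and a continuous convex function $\psi:X\to\mathbb R$, we denote by $\mathcal I(M,\psi,\varepsilon)$ the condition

$$\partial_\gamma\psi(x_0)\subset\bigcup_{\nu\in M}\partial_{\gamma+\varepsilon}(\nu\circ F+\psi+I_S)(x_0),\quad\forall\gamma\ge0.$$

**Lemma 2.1.** *Condition $\mathcal I(M,\psi,\varepsilon)$ holds if and only if, for each affine function $\ell\le\psi$, there is $\nu\in M$ such that*

$$\ell-\varepsilon\le\nu\circ(F-F(x_0))+\psi\quad\text{on }S.\tag{2.1}$$

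*In that case, $x_0$ is an $\varepsilon$-solution.*

*Proof.* The affine minorants of $\psi$ are exactly the functions $\ell=\psi(x_0)-\gamma+x^*(\cdot-x_0)$ with $\gamma\ge0$ and $x^*\in\partial_\gamma\psi(x_0)$. For such an $\ell$, inequality (2.1) says that $x^*\in\partial_{\gamma+\varepsilon}(\nu\circ F+\psi+I_S)(x_0)$.

Given $x\in S$, choose $\ell\le\psi$ with $\ell(x)=\psi(x)$. Then (2.1) yields $\nu(F(x)-F(x_0))\ge-\varepsilon$. □

**Lemma 2.2.** *Let $C\subset K^+$ be nonempty, compact and convex. Let $G:X\to Y$ be such that $\mu\circ G$ is convex for all $\mu\in\Lambda$. If $\ell$ is affine and $\ell\le\sigma_C\circ G$ on $S$, then $\ell\le c\circ G$ on $S$ for some $c\in C$.*

*Proof.* The function $c(G(x))-\ell(x)$ is convex in $x$, and it is affine and continuous in $c$. By the minimax theorem [13],

$$\max_{c\in C}\inf_{x\in S}\big[c(G(x))-\ell(x)\big]=\inf_{x\in S}\big[\sigma_C(G(x))-\ell(x)\big]\ge0.\qquad\square$$

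## 3. SUFFICIENT SETS OF MULTIPLIERS

The following notion involves only the geometry of $\Lambda$.

**Definition 3.1.** Let $t\ge1$. A set $M\subset\Lambda$ is *$t$-admissible* if there is a nonempty compact convex set $W$ such that

$$W\subset(t-1)\Lambda,\qquad W+\Lambda=W+M.\tag{3.1}$$

We first show that such a set can replace $\Lambda$ in (1.1). The choice $t=1$, $W=\{0\}$, $M=\Lambda$ recovers [4, Theorem 4.1] for $Y=\mathbb R^m$.

**Theorem 3.1.** *Let $M$ and $W$ be as in Definition 3.1, let $\varphi$ be a $q$-control function of $F$, and let $x_0\in S$. Then*

$$\psi(x):=t\varphi(x)+\sigma_W(F(x)-F(x_0))\tag{3.2}$$

*is a $q$-control function of $F$. For every $\varepsilon\ge0$, the point $x_0$ is an $\varepsilon$-solution if and only if $\mathcal I(M,\psi,\varepsilon)$ holds. If $(F,\varphi)$ is an $L$-Lipschitz decomposition, then $\psi$ is $tL$-Lipschitz.*

*Proof.* Put $G:=F-F(x_0)+\varphi q$. Since $w(q)=t-1$ for $w\in W$, we have $\psi=\varphi+\sigma_W\circ G$. Each $w\circ G$ is convex, and it is $(t-1)L$-Lipschitz when the decomposition is $L$-Lipschitz. This proves the first and the last assertions.

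Let $x_0$ be an $\varepsilon$-solution, so that $\varphi-\varepsilon\le\sigma\circ G$ on $S$. For any affine $\ell\le\psi$, we obtain

$$\ell-\varepsilon\le\sigma\circ G+\sigma_W\circ G=\sigma_{W+\Lambda}\circ G\quad\text{on }S.$$

Lemma 2.2 gives $c\in W+\Lambda$ with $\ell-\varepsilon\le c\circ G$ on $S$. By (3.1), we can write $c=w+\nu$ with $w\in W$ and $\nu\in M$. Hence

$$\ell-\varepsilon\le\nu\circ G+\sigma_W\circ G=\nu\circ(F-F(x_0))+\psi\quad\text{on }S.$$

By Lemma 2.1, $\mathcal I(M,\psi,\varepsilon)$ holds. The same lemma gives the converse. □

Next, we build a single problem on which no convex function does better than those in (3.2). Choose a finite or countable family $(e_j)_{j\in J}$ in $K\setminus\{0\}$ whose convex conic hull is dense in $K$, and such that

$$\sum_j\|e_j\|<\infty,\qquad\sum_je_j=q.$$

To obtain one, scale a generating family so that the sum of its norms is small, and adjoin the difference between $q$ and its sum. If $K$ is polyhedral, $J$ can be taken finite.

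Let $X_K$ be the space of bounded real families $x=(x_j)_{j\in J}$, and define

$$G(x):=\sum_j|x_j|e_j,\qquad\varphi(x):=\sigma(G(x)),\qquad F(x):=G(x)-\varphi(x)q.\tag{3.3}$$

The function $\varphi$ is the maximum of the seminorms $\mu\circ G$, $\mu\in\Lambda$. Since $K$ is pointed, $\sigma(e_j)>0$ for all $j$, so $\varphi$ is a norm. We equip $X_K$ with this norm. Then $(F,\varphi)$ is a $1$-Lipschitz decomposition. We take $S=X_K$ and $x_0=0$. Since $\sigma\circ F=0$, the point $x_0$ is a $0$-solution.

For a simplicial cone we use the basis in Remark 2.1(ii). The problem is then simply

$$X_K=(\mathbb R^m,\|\cdot\|_\infty),\qquad\nu^i(F(x))=|x_i|-\|x\|_\infty,\quad i=1,\dots,m.$$

**Theorem 3.2.** *Consider problem (3.3). Let $M\subset\Lambda$ be closed, let $t\ge1$, and let $\psi$ be any $t$-Lipschitz convex function on $X_K$. If $\mathcal I(M,\psi,\varepsilon)$ holds for some $\varepsilon\ge0$, then $M$ is $t$-admissible.*

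*Proof.* **Step 1: passage to the recession function.** Let $D$ be the weak\* closure of the set of slopes of affine minorants of $\psi$. It is a nonempty weak\* compact convex subset of the dual ball of radius $t$. Since $\psi$ is the supremum of its affine minorants, the support function of $D$ is

$$h(x)=\lim_{s\to\infty}\psi(sx)/s.$$

In particular, $D=\partial h(0)$.

Evaluate (2.1) at $sx$, divide by $s$, and let $s\to\infty$. For each slope $x^*$ we obtain $\nu\in M$ with

$$x^*+\varphi\le h+\nu\circ G\quad\text{on }X_K.\tag{3.4}$$

As $M$ is compact, such a $\nu$ exists for every $x^*\in D$.

**Step 2: an invariant face of $D$.** Finitely supported families are dense in $X_K$. Hence each $x^*\in X_K^*$ has the form $x^*(x)=\sum_jx_j^*x_j$. For $x^*\in D$ we have $|x_j^*|\le t\sigma(e_j)$, and these bounds are summable. Thus $x^*\mapsto\sum_j|x_j^*|$ is weak\* continuous on $D$. Let $R$ be its maximum, attained at $u^*$.

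Changes of sign of the coordinates preserve the norm and $F$. After composing $\psi$ with one of them, we may assume that $u_j^*\ge0$ for all $j$. The set

$$D_0:=\Big\{x^*\in D:\sum_jx_j^*=R\Big\}$$

is closed and convex, and it contains $u^*$. By the choice of $R$, all its elements have nonnegative coordinates.

Put $Ax:=\sum_jx_je_j$. We claim that for each $x^*\in D_0$ there is $\nu\in M$ such that

$$x^*+(\mu-\nu)\circ A\in D_0,\quad\forall\mu\in\Lambda.\tag{3.5}$$

Take $\nu$ from (3.4), and let $\mu\in\Lambda$. Since $\mu\circ A\le\varphi$, we have $x^*+\mu\circ A\in\partial(h+\nu\circ G)(0)$. By the sum rule,

$$x^*+\mu\circ A=y^*+z^*,\qquad y^*\in D,\quad z^*\le\nu\circ G.$$

In particular, $z_j^*\le\nu(e_j)$ for all $j$. Summing the coordinates gives

$$R\ge\sum_jy_j^*=R+\mu(q)-\sum_jz_j^*\ge R+\mu(q)-\nu(q)=R.$$

Equality holds throughout. Therefore $y^*\in D_0$ and $z^*=\nu\circ A$, which proves (3.5).

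**Step 3: construction of $W$.** We have $u^*\le t\varphi=\sigma_{t\Lambda}\circ G$. Lemma 2.2 provides $\beta_0\in t\Lambda$ with $u^*\le\beta_0\circ G$, so $u_j^*\le\beta_0(e_j)$ for all $j$. Define

$$C:=\{\beta\in Y^*:u^*+(\beta-\beta_0)\circ A\in D_0\}.$$

This set is closed and convex, and it contains $\beta_0$.

Let $\beta\in C$. Nonnegativity of the coordinates in $D_0$ gives $\beta(e_j)\ge\beta_0(e_j)-u_j^*\ge0$ for all $j$, so $\beta\in K^+$. Summing the coordinates gives $\beta(q)=\beta_0(q)=t$. Thus $C\subset t\Lambda$.

Let $W:=\{w\in Y^*:w+\Lambda\subset C\}$, which is closed and convex. By (3.5), every $\beta\in C$ satisfies $\beta-\nu\in W$ for some $\nu\in M$. Hence $W\ne\emptyset$ and

$$W+\Lambda\subset C\subset W+M\subset W+\Lambda.$$

Finally, for $w\in W$, the inclusion $w+\Lambda\subset t\Lambda$ gives $w(y)\le(t-1)\sigma(y)$ for all $y\in Y$. So $W\subset(t-1)\Lambda$, and (3.1) holds. □

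Theorems 3.1 and 3.2 together give the announced characterization.

**Corollary 3.1.** *For a closed set $M\subset\Lambda$ and $t\ge1$, conditions (a) and (b) are equivalent.*

*(a) $M$ is $t$-admissible.*

*(b) For every normed space $X$, every $L$-Lipschitz decomposition $(F,\varphi)$, every closed convex set $S$ and every $x_0\in S$, there is a $tL$-Lipschitz $q$-control function $\psi$ such that, for all $\varepsilon\ge0$, the point $x_0$ is an $\varepsilon$-solution if and only if $\mathcal I(M,\psi,\varepsilon)$ holds.*

**Remark 3.1.** (i) Problem (3.3) depends only on $K$ and $q$. In the worst case, nothing is gained by choosing $M$ after seeing the problem, or by accepting a larger error in the inclusion.

(ii) The dependence of $\psi$ on $x_0$ cannot be removed in general. Take $K=\mathbb R^2_+$, $q=(1,1)$, $S=\mathbb R$ and $F(x)=(x,-x)$, so that every point is a $0$-solution. At a point where $\psi$ is differentiable, $\mathcal I(M,\psi,0)$ forces $(1/2,1/2)\in M$. Yet the set $\{(1,0),(0,1)\}$ is $2$-admissible.

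## 4. BOUNDS ON THE NUMBER OF MULTIPLIERS

We begin with the two ends of the range of $t$. The set of extreme points of $\Lambda$ is denoted by $\operatorname{ext}\Lambda$.

**Proposition 4.1.** *(a) The only $1$-admissible set is $\Lambda$.*

*(b) Every closed $t$-admissible set contains $\operatorname{ext}\Lambda$, and $\operatorname{ext}\Lambda$ is $t$-admissible for all $t\ge m$.*

*(c) If $K$ is simplicial, then $\operatorname{ext}\Lambda$ is $t$-admissible if and only if $t\ge m$.*

*Proof.* (a) For $t=1$, the only possible choice is $W=\{0\}$.

(b) Taking support functions in (3.1) gives $\sigma_M=\sigma$. If $M$ is closed, then $\operatorname{conv}M=\Lambda$, so $\operatorname{ext}\Lambda\subset M$.

By Carathéodory's theorem, each $\mu\in\Lambda$ is a convex combination of at most $m$ extreme points. One of them, say $\nu$, has weight at least $1/m$. For $t\ge m$, this gives $t\mu-\nu\in(t-1)\Lambda$. Hence $W=(t-1)\Lambda$ satisfies (3.1).

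(c) Identify $\Lambda$ with $\Delta$, and let $W$ satisfy (3.1) for $M=\{\nu^1,\dots,\nu^m\}$. Let $c$ be the point of least Euclidean norm in $W+\Delta$, and write $c=w+\nu^i$ with $w\in W$. For every $j$, the point $w+\nu^j$ lies in the convex set $W+\Delta$. Therefore $\langle c,\nu^j-\nu^i\rangle\ge0$, that is,

$$c_j\ge c_i=w_i+1\ge1.$$

It follows that $t=\sum_jc_j\ge m$. The converse is contained in (b). □

For a simplicial cone, the union in (1.1) can thus be reduced to $m$ terms by using the control function

$$\psi=m\varphi+(m-1)\max_i\nu^i\circ(F-F(x_0)).$$

By Theorem 3.2, the factor $m$ in its Lipschitz bound cannot be lowered.

For intermediate values of $t$ we need a covering lemma. Inequalities between vectors are understood coordinatewise, and $|y|:=\sum_iy_i$ for $y\in\mathbb R^m_+$.

**Lemma 4.1.** *For each $\theta\in(0,1)$, there is a Borel probability measure $P$ on $\theta\Delta$ such that*

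$$P\{z:z\le a\}\ge\frac{(1-\theta)^{m-1}}{m},\quad\forall a\in\Delta.$$

*Proof.* Equip $T:=\{1,\dots,m\}\times(0,\infty)$ with the product of counting measure and Lebesgue measure. For a finite sequence $\omega=((i_s,u_s))_{s\le n}\in T^n$, define $y(\omega)\in\mathbb R^m_+$ by

$$y(\omega)_i:=\max\{u_s:i_s=i\},$$

where the maximum of the empty set is $0$. Let $\Omega$ be the disjoint union, over $n\ge0$, of the sets $\{\omega\in T^n:|y(\omega)|<\theta\}$. We give these sets their product measures, and the empty sequence has mass one. For $\omega\in\Omega$, let $z(\omega,i)\in\theta\Delta$ be obtained by adding $\theta-|y(\omega)|$ to the $i$-th coordinate of $y(\omega)$. None of these objects depends on $a$.

Now fix $a\in\Delta$. The set $\{(i,u)\in T:u\le a_i\}$ has measure one. Draw independent uniform points from it. The law of the first $n$ points is the restriction of the product measure to $\{\omega\in T^n:y(\omega)\le a\}$.

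Almost surely, the corresponding vectors $y$ increase to $a$. So there is exactly one step at which $|y|$ passes from a value below $\theta$ to a value at least $\theta$. After a history $\omega\in\Omega$, the next point $(i,u)$ causes this passage if and only if $u\ge z(\omega,i)_i$. Summing over the possible steps, we obtain

$$1=\sum_{i=1}^m\int_\Omega\mathbf 1_{\{z(\omega,i)\le a\}}\,\big(a_i-z(\omega,i)_i\big)\,d\omega.\tag{4.1}$$

Let $Q$ be the image under $z$ of the measure on $\Omega\times\{1,\dots,m\}$. If $z\in\theta\Delta$ and $z\le a$, then $a_i-z_i\le1-\theta$. Hence (4.1) gives

$$Q\{z:z\le a\}\ge(1-\theta)^{-1}.$$

To find the total mass of $Q$, average (4.1) over $a$, uniformly on $\Delta$. For fixed $z\in\theta\Delta$, the set $\{a\in\Delta:a\ge z\}=z+(1-\theta)\Delta$ has relative volume $(1-\theta)^{m-1}$. The mean of $a_i-z_i$ on this set is $(1-\theta)/m$. By Tonelli's theorem, $Q(\theta\Delta)=m(1-\theta)^{-m}$. The measure $P:=Q/Q(\theta\Delta)$ has the required property. □

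Let $N_K(t)$ be the least cardinality of a finite $t$-admissible set, with $N_K(t)=\infty$ if there is none. By Corollary 3.1 and Remark 3.1(i), this is the number of multipliers needed in the worst case.

**Theorem 4.1.** *Let $t>1$. For every cone $K$ as in Section 2,*

$$N_K(t)\ge\Big(\frac t{t-1}\Big)^{m-1}.\tag{4.2}$$

*If $K$ is simplicial, then*

$$N_K(t)\le3m^2\log\Big(2+\frac{m^2}{t-1}\Big)\Big(\frac t{t-1}\Big)^{m-1}.\tag{4.3}$$

*Moreover, $N_K(t)$ is finite if and only if $K$ is polyhedral.*

*Proof.* Let a finite set $M$ and a set $W$ satisfy Definition 3.1. Write $\operatorname{vol}$ for $(m-1)$-dimensional volume. Since $W/(t-1)\subset\Lambda$, we have

$$\Big(\frac t{t-1}\Big)^{m-1}\operatorname{vol}W\le\operatorname{vol}(W+\Lambda)\le\operatorname{card}M\cdot\operatorname{vol}W.$$

The middle term is positive, so $\operatorname{vol}W>0$. This proves (4.2).

Now let $\Lambda=\Delta$, and put

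$$k:=\Big\lceil\frac{m^2}{t-1}\Big\rceil,\qquad\theta:=\frac{k+m-1}{tk},\qquad\Gamma:=\Delta\cap k^{-1}\mathbb Z^m.$$

Then $1-\theta\ge\frac{t-1}{t}\big(1-\frac1m\big)>0$, and consequently

$$p:=\frac{(1-\theta)^{m-1}}m\ge\frac1{em}\Big(\frac{t-1}t\Big)^{m-1}.$$

Draw $n:=\lfloor p^{-1}(m-1)\log(k+1)\rfloor+1$ independent points with the law $P$ of Lemma 4.1. Since $\operatorname{card}\Gamma\le(k+1)^{m-1}$, the probability that some $g\in\Gamma$ dominates none of them is at most

$$(k+1)^{m-1}e^{-pn}<1.$$

Hence there is a set $Z\subset\theta\Delta$ of at most $n$ points such that every $g\in\Gamma$ dominates a point of $Z$.

Let $a\in\Delta$. The integers $\lfloor(k+m-1)a_i\rfloor$ have sum greater than $k-1$. So there is $g\in\Gamma$ with

$$kg\le(k+m-1)a.\tag{4.4}$$

Choose $z\in Z$ with $z\le g$. Then $\nu:=z/\theta$ belongs to $\Delta$ and satisfies $\nu\le ta$. Thus $M:=Z/\theta$ satisfies

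$$t\Delta=M+(t-1)\Delta,\tag{4.5}$$

so it is $t$-admissible. Finally,

$$n\le1+em(m-1)\log\Big(2+\frac{m^2}{t-1}\Big)\Big(\frac t{t-1}\Big)^{m-1},$$

which implies (4.3).

If $K$ is polyhedral, triangulate $\Lambda$ and apply (4.5) to each simplex. The union $M$ of the resulting finite sets satisfies $t\Lambda=M+(t-1)\Lambda$. If $K$ is not polyhedral, then $\operatorname{ext}\Lambda$ is infinite, and Proposition 4.1(b) gives $N_K(t)=\infty$. □

**Remark 4.1.** Let $K$ be simplicial.

(i) For fixed $t>1$, we have $N_K(t)^{1/m}\to t/(t-1)$ as $m\to\infty$. For example, a control function with twice the original Lipschitz bound requires $2^{m+O(\log m)}$ multipliers.

(ii) We have $1/t\le\log\frac t{t-1}\le1/(t-1)$. Hence $N_K(t)$ is polynomially bounded in $m$ exactly when $t=t(m)$ is at least of order $m/\log m$.

(iii) Inequality (4.4) is valid for every positive integer $k$. It shows that $\Gamma$ itself is $t$-admissible for $k=\lceil(m-1)/(t-1)\rceil$. This is the lattice covering mentioned in the Introduction. Together with (4.2), it shows that for fixed $m$ the order of $N_K(t)$ as $t\downarrow1$ is exactly $(t-1)^{-(m-1)}$.

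Problem (3.3) has an unbounded feasible set. On a bounded set, one may try to save multipliers by requiring only $\mathcal I(M,\psi,\varepsilon+\eta)$ at an $\varepsilon$-solution, for a fixed tolerance $\eta>0$. By Lemma 2.1, this still certifies an $(\varepsilon+\eta)$-solution. Whether the exponential growth disappears depends on $X$.

Recall that $X^*$ has *type* $p\in(1,2]$ with constant $\tau$ if

$$\mathbb E\Big\|\sum_sr_sx_s^*\Big\|\le\tau\Big(\sum_s\|x_s^*\|^p\Big)^{1/p}$$

for all finite families in $X^*$, where the $r_s$ are independent random signs. By a theorem of Pisier [14], if $X^*$ has no such type, then for every $m$ there are $x_1^*,\dots,x_m^*\in\mathbb B_{X^*}$ with

$$\Big\|\sum_ia_ix_i^*\Big\|\ge\frac12\sum_i|a_i|,\quad\forall a\in\mathbb R^m.\tag{4.6}$$

**Theorem 4.2.** *Let $K$ be simplicial.*

*(a) Suppose that $X^*$ has type $p\in(1,2]$ with constant $\tau$. Let $\eta>0$ and $k:=\lceil(2\tau/\eta)^{p/(p-1)}\rceil$. Let $M$ be the set of averages of $k$ vertices of $\Lambda$, with repetitions allowed, so that $\operatorname{card}M\le m^k$. If $(F,\varphi)$ is a $1$-Lipschitz decomposition, $S\subset x_0+\mathbb B_X$, and $x_0$ is an $\varepsilon$-solution, then $\mathcal I(M,\varphi,\varepsilon+\eta)$ holds.*

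*(b) Suppose that $X^*$ has no type $p>1$, or that $X=(\mathbb R^m,\|\cdot\|_\infty)$. Then there is a $1$-Lipschitz decomposition for which $x_0=0$ is a $0$-solution on $S=\mathbb B_X$, with the following property. If $t\ge1$, the function $\psi$ is convex and $t$-Lipschitz, and $\mathcal I(M,\psi,1/16)$ holds, then*

$$\operatorname{card}M\ge2^{(m-1)/(33t)}.$$

*Proof.* (a) The functions $g_i:=\nu^i\circ(F-F(x_0))+\varphi$ are convex and $1$-Lipschitz. Let $\ell\le\varphi$ be affine. By Lemma 2.2, there is $a\in\Delta$ with $\ell-\varepsilon\le\sum_ia_ig_i$ on $S$. The sandwich theorem and the sum rule give affine functions $\ell_i\le g_i$ such that $\ell-\varepsilon\le\sum_ia_i\ell_i$ on $S$. Their slopes $y_i^*$ have norm at most one.

Draw independent indices $i_1,\dots,i_k$ with law $a$. On $S$, the function $\frac1k\sum_s\ell_{i_s}-\sum_ia_i\ell_i$ is bounded below by the random number

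$$\xi:=\frac1k\sum_s\ell_{i_s}(x_0)-\sum_ia_i\ell_i(x_0)-\Big\|\frac1k\sum_sy_{i_s}^*-\sum_ia_iy_i^*\Big\|.$$

Symmetrization and the type inequality give $\mathbb E\xi\ge-2\tau k^{1/p-1}\ge-\eta$. Fix an outcome with $\xi\ge-\eta$, and put $\nu:=\frac1k\sum_s\nu^{i_s}\in M$. Then

$$\ell-\varepsilon-\eta\le\frac1k\sum_sg_{i_s}=\nu\circ(F-F(x_0))+\varphi\quad\text{on }S,$$

and Lemma 2.1 applies.

(b) In both cases, there are $x_i^*\in\mathbb B_{X^*}$ satisfying (4.6). With $e_i$ as in Remark 2.1(ii), put

$$G(x):=\sum_ix_i^*(x)e_i,\qquad\varphi:=\max_ix_i^*,\qquad F:=G-\varphi q.$$

This is a $1$-Lipschitz decomposition with $\sigma\circ F=0$, so $0$ is a $0$-solution.

We may assume that $\psi(0)=0$ and that $M$ is finite. Define $V(y^*):=\sup_{S}(y^*-\psi)$ for $y^*\in X^*$. Then

$$\big|V(y^*)-\|y^*\|\big|\le t.\tag{4.7}$$

Given $y^*$, the sandwich theorem provides an affine $\ell\le\psi$ with $y^*-V(y^*)\le\ell$ on $S$. Take $\nu\in M$ as in (2.1), with $\varepsilon=1/16$. Since $\nu\circ F\le(\nu-\mu)\circ G$ for all $\mu\in\Lambda$, we obtain

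$$V\big(y^*+(\mu-\nu)\circ G\big)\le V(y^*)+\tfrac1{16},\quad\forall\mu\in\Lambda.$$

Fix $\mu\in\Lambda$ and apply this inequality $n:=\lceil32t\rceil$ times, starting from $y^*=0$. Let $\bar\nu$ be the average of the $n$ multipliers that are used. By (4.6) and (4.7), in the coordinates that identify $\Lambda$ with $\Delta$,

$$\frac n2\|\mu-\bar\nu\|_1\le\|n(\mu-\bar\nu)\circ G\|\le2t+\frac n{16}.$$

Thus $\|\mu-\bar\nu\|_1\le1/4$. The coordinates of $\mu-\bar\nu$ have sum zero, so $\mu\in\bar\nu+\frac18(\Delta-\Delta)$.

Consequently, $\Delta$ is covered by at most $(\operatorname{card}M)^n$ translates of $\frac18(\Delta-\Delta)$. The Rogers–Shephard inequality [15] gives

$$\operatorname{vol}(\Delta-\Delta)\le\binom{2m-2}{m-1}\operatorname{vol}\Delta\le4^{m-1}\operatorname{vol}\Delta.$$

Hence $(\operatorname{card}M)^n\ge2^{m-1}$, and it remains to note that $n\le33t$. □

For two objectives, the trade-off in Theorem 4.1 can be seen directly.

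**Example 4.1.** Let $K=\mathbb R^2_+$, $q=(1,1)$, $S=\mathbb R$, $x_0=0$, and

$$F(x)=(x-|x|,\,-x-|x|),\qquad\varphi(x)=|x|.$$

With $W=(t-1)\Lambda$, formula (3.2) gives $\psi(x)=t|x|$. For every $\gamma\ge0$,

$$\partial_\gamma\psi(0)=[-t,t],\qquad\partial_\gamma(\nu\circ F+\psi)(0)=\nu_1-\nu_2+[-(t-1),t-1].$$

For $t=1$, each multiplier covers a single subgradient, so all multipliers are needed. For $t>1$, we must cover an interval of length $2t$ by subintervals of length $2(t-1)$. This takes exactly $\lceil t/(t-1)\rceil$ multipliers, in agreement with (4.2).

## 5. CONCLUSIONS

For finitely many objectives and Lipschitz decompositions, identity (3.1) describes exactly which closed sets of multipliers can be used in the criterion of [4], and at what cost in the Lipschitz bound of the control function. For simplicial cones, which include the standard dilations of the Pareto cone in the maximum norm, the whole simplex of multipliers is needed at cost $t=1$. At a fixed cost $t>1$, the number needed is $(t/(t-1))^{m-1}$ up to a factor polynomial in $m$. The $m$ vertices become sufficient precisely at $t=m$.

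The polynomial factor between (4.2) and (4.3) remains undetermined. For non-polyhedral cones no finite set of multipliers suffices for all problems, and we have not determined the number needed for such cones on bounded feasible sets with a positive tolerance.
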